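\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,array,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\MC}{\mathrm{MCerr}}
\newcommand{\Ham}{\mathrm{Ham}}
\newcommand{\Bias}{\mathrm{Bias}}
\newcommand{\Open}{\mathrm{Open}}
\newcommand{\gall}{g_{\mathrm{all}}}

\begin{document}

\title{Which Group Families Make Online Multicalibration Hard?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Specially designed families of groups are known to force online multicalibration error $\widetilde\Omega(T^{2/3})$. We determine which families of binary, prediction-independent groups force this exponent. A family of polynomial size has minimax error $T^{2/3-o(1)}$ \emph{if and only if} some $T^{o(1)}$ of its groups have a Venn diagram with at least $T^{1/3-o(1)}$ nonempty cells.

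The characterization follows from a lower bound and an upper bound that hold family by family. They also show that $\frac13\log_2T$ is the sharp threshold for the number of groups needed to force the exponent $2/3$. A family of $T^{o(1)}$ groups is polynomially harder than marginal calibration exactly when it has polynomially many cells. For halfspaces on a $d$-dimensional grid, the minimax error is $T^{2/3-\Theta(1/d)}$.
\end{abstract}

\section{Introduction}

\paragraph{Online calibration}
A forecaster predicts probabilities $p^1,\dots,p^T$ for binary outcomes $y^1,\dots,y^T$ chosen by an adversary. Its calibration error is $\sum_v|\sum_{t:p^t=v}(p^t-y^t)|$. The classical guarantee is $O(T^{2/3})$ \cite{FV,Hart}. Qiao and Valiant \cite{QV} showed that $\sqrt T$ is unattainable, and Dagan et al.\ \cite{DDFGKO} showed that $T^{2/3}$ can be beaten. Noarov \cite{Noarov} and Zou \cite{Zou} recently proved that the minimax error is $T^{\theta+o(1)}$, where $\theta$ is determined by a combinatorial game. It satisfies $0.58008<\theta<0.60791$ \cite{Noarov}.

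\paragraph{Online multicalibration}
Multicalibration \cite{HKRR} adds a context $x^t$ to each round and asks for calibration within every group of contexts in a family $G$. Error $\widetilde O(T^{2/3})$ is achievable for every family of polynomial size \cite{NRRX,GMS}. Collina, Lu, Noarov and Roth \cite{CLNR} proved a matching lower bound for a family of $O(\log^3T)$ groups built from Walsh functions. They also observed that a constant number of binary groups costs only a constant factor over marginal calibration, because each cell of their Venn diagram can be calibrated separately. They left the family sizes between these two regimes open.

\paragraph{Which families are hard?}
A worst-case lower bound says little about a given family. In applications the groups are demographic attributes, thresholds or halfspaces, and they are not designed to be hard. For such a family the known bounds generally leave the exponent anywhere between $\theta$ and $2/3$. Later work settles the worst case in the batch setting \cite{CLNRbatch} and gives online algorithms that adapt to easy \emph{data} \cite{HMRZ}. Here the data remain adversarial, and we ask about the family:
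\begin{center}
\emph{For which group families is $T^{2/3}$ the minimax rate?\\
For which is multicalibration harder than marginal calibration?}
\end{center}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}lll@{}}
\hline
\textbf{Family} & \textbf{Lower exponent} & \textbf{Upper exponent}\\
\hline
Any $T^{o(1)}$ groups with $T^{o(1)}$ cells & $\theta$ & $\theta$\\
Any $T^{o(1)}$ groups with $T^{c}$ cells, $0<c<\frac13$ & $\theta+(2-3\theta)c$ \ (new) & $\frac23-\varepsilon_c$ \ (new)\\
Any $T^{o(1)}$ groups with at least $T^{1/3}$ cells & $\frac23$ \ (new) & $\frac23$\\
Halfspaces or coordinate thresholds on $[T]^d$ & $\frac23-\frac2{3d}$ \ (new) & $\frac23-\Omega(\frac1d)$ \ (new)\\
\hline
\end{tabular}
\caption{\textbf{Exponents of $T$ in the minimax error.} The hardest family of $c\log_2T$ groups has $T^c$ cells. Unmarked entries follow from \cite{CLNR,NRRX,Noarov,Zou}.}
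\end{table}

\subsection{Our Results}

Throughout, groups are binary and depend only on the context. Write $V_T(G)$ for the minimax expected multicalibration error. Let $\kappa_G(N)$ be the smallest number of groups in $G$ whose Venn diagram has at least $N$ nonempty cells.

\begin{enumerate}
\item Section~\ref{sec:lower} proves a lower bound for \emph{every} family:
\[
V_T(G)\ \ge\ \frac{T^{2/3-o(1)}}{\kappa_G(T^{1/3})^{2}}.
\]
More generally, $V_T(G)\ge T^{\theta-o(1)}N^{2-3\theta}/\kappa_G(N)^2$ for $16\le N\le T^{1/3}$. The adversary is oblivious, and the $o(1)$ terms do not depend on $G$.

\item Section~\ref{sec:upper} proves a converse. For every small $\delta>0$ there is $\varepsilon>0$ such that every family of polynomial size satisfies
\[
V_T(G)\ \le\ \frac{\widetilde O(T^{2/3})}{\min\{\kappa_G(T^{1/3-\delta}),\,T^{\varepsilon}\}^{1/3}}.
\]

\item Section~\ref{sec:cons} combines the two bounds. The exponent is $2/3$ exactly when $T^{o(1)}$ groups cut out $T^{1/3-o(1)}$ cells. In the regime left open by \cite{CLNR}, the hardest family of $k$ groups has exponent $\theta$ exactly when $k=o(\log T)$. It has exponent $2/3$ exactly when $k\ge(\frac13-o(1))\log_2T$. This hardest family consists simply of $k$ unrestricted binary attributes.
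\end{enumerate}

These results concern exponents. Our lower bound loses a factor $\exp(O(\sqrt{\log T\log\log T}))$, whereas \cite{CLNR} lose only logarithms for their particular family. The powers of $\kappa_G$ in our two bounds differ, and our upper bound is an existence result obtained from the minimax theorem.

\subsection{Proof Overviews}

A \emph{test} assigns to each prediction value $v$ a linear combination $w_v$ of the groups. If the coefficients are small, the multicalibration error is at least a corresponding multiple of $\sum_t w_{p^t}(x^t)(y^t-p^t)$. The lower bound of \cite{CLNR} uses fixed tests in which $w_v(x)$ has the sign of $\E[y\mid x]-v$. Such tests charge the forecaster for every deviation from the true mean. They require the groups to represent all thresholds of a long ordered list of contexts with small coefficients, which is a special property of the family.

Both of our proofs use \emph{random} tests, which may depend on the adversary's future choices. A random test only needs the correct sign in conditional expectation, given the past.

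\paragraph{The lower bound.}
The adversary visits contexts $x_1,x_2,\dots$ with increasing label means. For each $i$ we need a random combination $u_i$ of the groups that has mean zero at step $i$, and conditional mean at least $1$ on every context visited later. Then $u_i-\frac12$ acts as a threshold between the past and the future.

Here is a simple way to get one. Stop the list at a uniformly random position. If $e$ positions are still possible, let $u_i$ be the constant $1-e\cdot\one[\text{the list stops now}]$. This works, but its coefficient is as large as the list is long.

We therefore arrange the contexts in a shallow tree and stop at random within every node. The multiplier $1-e\cdot\one[\text{the node stops now}]$ is attached to a function that equals $1$ on the node and is at most $0$ outside it. Every binary family provides such functions: take one minus a Hamming distance. When the multiplier is large and negative, the node has ended. All later contexts then lie outside it, so the large term has the \emph{helpful} sign. As a result, the large coefficient is paid for once, and does not multiply across levels. Randomly truncated tree traversals have been used before in lower bounds for swap regret \cite{DDFG,PR}. What we add is this system of tests, and its existence in an arbitrary family.

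\paragraph{The upper bound.}
Following Hart \cite{Hart}, we may assume that the forecaster knows the label means. A second use of the minimax theorem lets it know the distribution of the test as well. It predicts on a coarse grid whenever some grid point has a small expected charge. Otherwise it predicts the mean accurately, which opens a new prediction value and adds noise.

Consider the rounds of the second kind that have similar contexts. Optional stopping shows that, after each of them, there is a noticeable chance that all later ones have larger means, and also a noticeable chance that all have smaller means. This is the sign preservation problem of \cite{QV,DDFGKO}, and such sequences are short. When $\kappa_G$ is large there are few classes of similar contexts, so few new prediction values are opened.

\section{Model and Definitions}

On each round $t=1,\dots,T$, the adversary reveals a context $x^t\in X$. The forecaster then chooses $p^t\in[0,1]$ while the adversary simultaneously chooses $y^t\in\{0,1\}$. Both may randomize and use the past. A \emph{family} $G$ is a finite set of functions $g:X\to\{0,1\}$ that includes the constant group $\gall\equiv1$. We write $[n]=\{1,\dots,n\}$.

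\begin{definition}[Multicalibration error]
Let
\[
B_T(v,g)=\sum_{t\le T:\,p^t=v}g(x^t)(v-y^t),\qquad
\Err_T(g)=\sum_v|B_T(v,g)|,\qquad
\MC_T=\max_{g\in G}\Err_T(g).
\]
The minimax error $V_T(G)$ is the infimum over forecasters of the supremum over adversaries of $\E[\MC_T]$. The minimax marginal calibration error is $V_T^{\mathrm{marg}}=V_T(\{\gall\})$.
\end{definition}

\begin{definition}[Cells]
Two contexts lie in the same \emph{cell} of $G'\subseteq G$ if every $g\in G'$ takes the same value on them. Let $\kappa_G(N)$ be the least size of a set $G'\subseteq G$ with at least $N$ cells. If there is no such set, $\kappa_G(N)=\infty$.
\end{definition}

Identifying contexts in the same cell of $G$, we may assume that $X$ is finite.

\begin{definition}[Two-sided words]
Let $\omega$ be a random word of bounded length over the alphabet $[n]$. Let $h$ be a nonempty prefix of positive probability, ending in the letter $z$. Define
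\[
\phi(h)=\min\big\{\Prb(\text{all letters after $h$ are}>z\mid h),\ \Prb(\text{all letters after $h$ are}<z\mid h)\big\}.
\]
A word that ends at $h$ satisfies both conditions. We call $\omega$ \emph{$\gamma$-two-sided} if $\phi(h)\ge\gamma$ for all such $h$.
\end{definition}

We use the following result only in statements that involve $\theta$.

\begin{fact}[{\cite[Theorem 1 and Section 3.1]{Zou}}]\label{fact:zou}
Let $U(n,m)$ be the maximum, over random words $\omega$ of length at most $m$ over $[n]$, of $\E\sum_h\phi(h)$, where $h$ ranges over the nonempty prefixes of $\omega$. Then $U(n,m)\ge1$ and $U(nn',mm')\ge U(n,m)U(n',m')$. Moreover $V_T^{\mathrm{marg}}=T^{\theta+o(1)}$, where
\[
\theta=\sup_{n\ge2,\,m\ge1}\frac{\ln(nU(n,m))}{\ln(n^2m)}.
\]
\end{fact}

Allowing the adversary to stop early changes the error by at most a factor of two.

\begin{lemma}[Padding]\label{lem:pad}
Suppose that an adversary stops after $T'\le T$ rounds, tosses a fair coin, and plays the coin as the outcome of all remaining rounds, with a fixed context. Then $\E[\MC_T]\ge\frac12\E[\MC_{T'}]$.
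\end{lemma}

\begin{proof}
Let $g$ attain $\MC_{T'}$. If the remaining outcomes are $0$, no bias $B(v,g)$ decreases, so $\Err_T(g)$ is at least the sum of the positive parts of the $B_{T'}(v,g)$. If they are $1$, it is at least the sum of the negative parts. Average over the coin.
\end{proof}

\section{A Lower Bound for Every Family}\label{sec:lower}

\begin{theorem}[Lower bound]\label{thm:lower}
There is a universal constant $C$, and for every $\varepsilon>0$ a constant $c_\varepsilon>0$, such that the following holds. For every family $G$ and all integers $T,N$ with $16\le N\le T^{1/3}$, an oblivious adversary forces
\[
\E[\MC_T]\ \ge\ c_\varepsilon\,\frac{N^2\,(T/N^3)^{\theta-\varepsilon}}{\kappa_G(N)^2\,\exp(C\sqrt{\ln N\ln\ln N})}
\]
against every forecaster. In particular, $V_T(G)\ge T^{2/3-o(1)}/\kappa_G(T^{1/3})^2$.
\end{theorem}

\paragraph{Proof roadmap.}
Section~\ref{sec:tour} builds a random tour of the contexts and the functions $u_i$. This is the only step that uses the family. Section~\ref{sec:instance} gives each visited context its own interval of label means and runs a two-sided word inside it. Section~\ref{sec:tests} constructs a test that charges every prediction on every round. Throughout, $k=\kappa_G(N)$ is finite.

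\subsection{A Random Tour of the Contexts}\label{sec:tour}

\begin{proposition}[Random tour]\label{prop:tour}
There are a random sequence of contexts $x_1,\dots,x_S$ with $S\le N$, a filtration $(\cF_i)$, and random functions $u_i=\sum_{g\in G}\alpha_{i,g}\,g$ for $i\in[N]$, with the following properties. The field $\cF_i$ determines whether $i\le S$ and, if so, determines $x_i$. Moreover:
\begin{enumerate}
\item[(a)] $\E[u_i(x)\mid\cF_i]=0$ for every $i$ and every $x\in X$.
\item[(b)] $\E[u_i(x_{i'})\mid\cF_{i'}]\ge1$ whenever $i<i'\le S$.
\item[(c)] $\E[S]\ge N/\Gamma$, and $|\alpha_{i,g}|\le\Lambda_g$ for deterministic numbers with $\sum_g\Lambda_g\le k^2\Gamma$.
\end{enumerate}
Here $\Gamma=\exp(O(\sqrt{\ln N\ln\ln N}))$, with a universal implied constant.
\end{proposition}

Choose groups $g_1,\dots,g_k$ and a set $X_0$ of $N$ contexts in distinct cells of these groups. We have $k\le N-1$, since groups can be added greedily so that each creates a new cell. Let $\Ham_b(x,x')$ count the indices $l\le b$ with $g_l(x)\ne g_l(x')$.

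\begin{lemma}[Ordering the groups]\label{lem:order}
Let $H=48\ln N$. The groups can be ordered so that, whenever $x,x'\in X_0$ agree on the first $a$ groups,
\[
\Ham_b(x,x')\le\frac{Hb}{a+1}\qquad\text{for all }b\le k.
\]
\end{lemma}

\begin{proof}
Order the groups uniformly at random and put $L=3\ln N$. Fix two contexts that differ on $D\ge1$ groups, and let $f$ be the position of their first difference. For integers $a,j\ge1$,
\[
\Prb(f>a)\le e^{-aD/k},\qquad
\Prb(\Ham_b\ge j)\le\binom Dj\Big(\frac bk\Big)^j\le\Big(\frac{eDb}{jk}\Big)^j .
\]
Take $a=\lceil Lk/D\rceil$ and $j=\lceil\max\{L,8Db/k\}\rceil$. It follows that each of the inequalities
\[
f\le 2Lk/D,\qquad \Ham_b\le\max\{L,\,8Db/k\}\quad(b\in[k])
\]
fails with probability at most $e^{-L}=N^{-3}$. Over all pairs there are at most $\binom N2(k+1)<N^3$ inequalities, so some order satisfies all of them. In that order, $\Ham_b=0$ for $b<f$, and $\Ham_b\le16Lb/f$ for $b\ge f$. Agreement on the first $a$ groups means $f\ge a+1$.
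\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tour}]
Order the groups as in Lemma~\ref{lem:order}, and let $r=\lceil\sqrt{\ln N/\ln\ln N}\,\rceil$.

\emph{The tree.} For $x\in X_0$ and $0\le j\le r$, let $k_j(x)$ be the least $a\ge0$ such that at most $N^{1-j/r}$ points of $X_0$ agree with $x$ on the first $a$ groups. Let $I_j(x)$ be this set of points. If $x'\in I_j(x)$, then $k_j(x')=k_j(x)$ and $I_j(x')=I_j(x)$. The sets $I_j(x)$ therefore form level $j$ of a tree, with root $X_0$ and singleton leaves.

Every node has at most $\bar b=2kN^{1/r}$ children. Indeed, a level-$j$ node of size at most $N^{1-(j+1)/r}$ has one child. In a larger node, the pattern of group values defining a child extends by one bit a pattern shared by more than $N^{1-(j+1)/r}$ points of the node. There are at most $N^{1/r}$ such patterns of each of the $k$ possible lengths.

\emph{The tour.} Independently, each internal node orders its children uniformly at random and draws a uniform \emph{cutoff} between $1$ and its number of children. Traverse the tree depth first, entering only the children whose position is at most the cutoff. Let $x_1,\dots,x_S$ be the leaves visited. Each child is kept with probability at least $1/2$, so $\E[S]\ge N2^{-r}$. Let $\cF_i$ be generated by all the orderings and the list $x_1,\dots,x_{\min(i,S)}$.

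\emph{The functions.} Put $u_i=0$ if $i>S$. For $i\le S$, abbreviate $I_j=I_j(x_i)$ and $k_j=k_j(x_i)$. For $0\le j<r$, suppose that $I_{j+1}$ is in position $o_j$ among the $b_j$ children of $I_j$. Define
\begin{gather*}
\xi_j=1-(b_j-o_j+1)\,\one[\text{the cutoff of $I_j$ is }o_j],\qquad
R_j(x)=1-\Ham_{k_j}(x,x_i),\\
\lambda_j=\frac{k+1}{k_j+1}(H+1)^{r-1-j},\qquad\qquad
u_i=\sum_{j=0}^{r-1}\lambda_j\,\xi_j\,R_j .
\end{gather*}
We have $\xi_j\le1$ and $|\xi_j|\le\bar b$. Also $R_j=1$ on $I_j$, and $R_j\le0$ on $X_0\setminus I_j$.

While the tour is inside $I_{j+1}$, its history reveals only that the cutoff of $I_j$ is at least $o_j$. That cutoff is then conditionally uniform on $\{o_j,\dots,b_j\}$. Hence
\begin{equation}\label{eq:xi}
\E[\xi_j\mid\cF_{i'}]=0\qquad\text{whenever }i\le i'\le S\text{ and }x_{i'}\in I_{j+1}.
\end{equation}
Since $\lambda_j$ and $R_j$ are determined by $\cF_i$, the case $i'=i$ proves (a).

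For (b), let $x=x_{i'}$, and let $j$ be the level with $x\in I_j\setminus I_{j+1}$. Consider the terms of $u_i(x)$ level by level.
\begin{itemize}
\item The terms with $j'<j$ have conditional mean zero, by \eqref{eq:xi}.
\item The tour has entered a later child of $I_j$, so $\xi_j=1$. Term $j$ therefore equals $\lambda_j$.
\item For $j'>j$ we have $R_{j'}(x)\le0$ and $\xi_{j'}\le1$. By Lemma~\ref{lem:order},
\[
\xi_{j'}R_{j'}(x)\ \ge\ R_{j'}(x)\ \ge\ -H\,\frac{k_{j'}+1}{k_j+1}.
\]
\end{itemize}
Summing the geometric series gives
\[
\E[u_i(x)\mid\cF_{i'}]\ \ge\ \frac{k+1}{k_j+1}\Big((H+1)^{r-1-j}-H\sum_{j'=j+1}^{r-1}(H+1)^{r-1-j'}\Big)=\frac{k+1}{k_j+1}\ \ge\ 1.
\]

For (c), note that $|g_l(x)-g_l(x_i)|$ equals either $g_l(x)$ or $1-g_l(x)$. So $R_j$ has coefficient $\pm1$ on each $g_l$ with $l\le k_j$, and a coefficient of magnitude at most $k_j+1$ on $\gall$. Also
\[
\sum_j\lambda_j(k_j+1)\le Q:=(k+1)(H+1)^r/H.
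\]
We may thus take $\Lambda_{\gall}=\bar bQ$, $\Lambda_{g_l}=\bar bQ/(l+1)$, and $\Lambda_g=0$ for all other groups. Their sum is at most
\[
\bar bQ\,(1+\ln(k+1))\le4k^2N^{1/r}(H+1)^r.
\]
The proposition follows with $\Gamma=4N^{1/r}(H+1)^r$, which exceeds $2^r$.
\end{proof}

\subsection{The Hard Instance}\label{sec:instance}

We first put Fact~\ref{fact:zou} in a convenient form.

\begin{lemma}[Long two-sided words]\label{lem:long}
For all $\varepsilon>0$ and $Y\ge1$, there are integers $n,m$ with $n^2m\le Y$, a number $\gamma\in(0,\frac12]$, and a $\gamma$-two-sided word $\omega$ over $[n]$ with the following properties. It has length at most $m$, it is empty with probability at least $\frac12$, and
\[
n\gamma\,\E|\omega|\ge c'_\varepsilon Y^{\theta-\varepsilon},
\]
where $c'_\varepsilon>0$ depends only on $\varepsilon$.
\end{lemma}

\begin{proof}
We may assume $\varepsilon\le\frac12$. By Fact~\ref{fact:zou}, choose $n_0\ge2$ and $m_0$ with $n_0U(n_0,m_0)\ge(n_0^2m_0)^{\theta-\varepsilon/2}$. Let $(n,m)=(n_0^j,m_0^j)$ for the largest $j\ge0$ with $n^2m\le Y$. Then $U=U(n,m)$ satisfies $nU\ge(Y/(n_0^2m_0))^{\theta-\varepsilon/2}$.

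Take a word attaining $U$, and let $s(\gamma)\le m$ be its expected number of prefixes with $\phi\ge\gamma$. Then $U=\int_0^1s(\gamma)\,d\gamma$, and the range $\gamma<1/(2m)$ contributes at most $\frac12\le U/2$. So some $\gamma$ satisfies $\gamma s(\gamma)\ge U/(2\ln(2m))$.

Delete every letter whose prefix has $\phi<\gamma$. Deletion is determined by the prefix, and it preserves the events that all later letters are larger or smaller. By the tower property, the remaining word is $\gamma$-two-sided. Its expected length is $s(\gamma)$. Finally, halve $\gamma$ and replace the word by the empty word with probability $\frac12$. The factor $\ln(2m)$ is $O_\varepsilon(Y^{\varepsilon/2})$.
\end{proof}

Apply the lemma with $Y=T/N^3$. When $N=\lfloor T^{1/3}\rfloor$ we have $Y\le8$, and we can simply take $n=m=1$ and $\gamma=\frac12$. That case does not need Fact~\ref{fact:zou}.

Set
\[
\Delta=\frac1{2Nn},\qquad \zeta=6\Delta\le\frac12,\qquad \tau=\Big\lfloor\frac1{2\zeta^2}\Big\rfloor .
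\]
Divide $[\frac14,\frac34)$ into half-open intervals $J_{i,z}$ of width $\Delta$, indexed by $(i,z)\in[N]\times[n]$ in lexicographic order. Let $q_{i,z}$ be the midpoint of $J_{i,z}$.

\begin{definition}[Hard distribution]
Draw the tour of Proposition~\ref{prop:tour} and play stages $i=1,\dots,S$.
\begin{itemize}
\item Stage $i$ uses the context $x_i$. It draws an independent copy of $\omega$ and plays one \emph{batch} for each letter, in order.
\item In a batch with letter $z$, outcomes are independent $\mathrm{Bernoulli}(q_{i,z})$ variables. The \emph{walk} of the batch is the running sum of $\zeta(y^t-q_{i,z})$ over its rounds. The batch ends after $\tau$ rounds, or as soon as the walk has magnitude at least $\frac12$.
\end{itemize}
Let $T'$ be the number of rounds played. Fill the remaining rounds as in Lemma~\ref{lem:pad}.
\end{definition}

This adversary is oblivious, and $T'\le Nm\tau\le N^3n^2m\le T$. Every walk stays in $[-1,1]$. By Kolmogorov's inequality, a batch ends early with probability at most $\tau\zeta^2\le\frac12$. Since $\tau\ge1/(4\zeta^2)=(Nn)^2/36$,
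\begin{equation}\label{eq:length}
\E[T']\ \ge\ \E[S]\cdot\E|\omega|\cdot\frac\tau2\ \ge\ \frac{N^3n^2\,\E|\omega|}{72\,\Gamma}.
\end{equation}

\subsection{A Test that Charges Every Prediction}\label{sec:tests}

The functions $u_i$ compare different stages. The next lemma handles the rounds within one stage. We reveal a stage in chronological order: a letter, then the outcomes of its batch one at a time, then the next letter or the end of the word. Put $K=2/\gamma$.

\begin{lemma}[A martingale within a stage]\label{lem:stage}
For each $z\in[n]$ there is a martingale $M$ along a stage that starts at $0$, stays in $[-K,K]$, and behaves as follows:
\begin{itemize}
\item during a batch with letter greater than $z$, it is constant and at least $1$;
\item during a batch with letter less than $z$, it is constant and at most $-1$;
\item during a batch with letter $z$, it equals the walk of that batch.
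\end{itemize}
\end{lemma}

\begin{proof}
For a prefix $h$, possibly empty, let $P^>(h)$ and $P^<(h)$ be the conditional probabilities that all later letters are greater than $z$, respectively less than $z$. The evolution of $M$ within batches is prescribed, and it is a martingale there. It remains to define the step that reveals what follows $h$. We require the new value to lie in the following interval, where $h'$ is the extended prefix:
\[
\begin{array}{ll@{\qquad\qquad}ll}
\text{next letter}>z: & [1,\ KP^>(h')-1], & \text{next letter}=z: & \{0\},\\[2pt]
\text{next letter}<z: & [1-KP^<(h'),\ -1], & \text{end of word:} & [1-K,\ K-1].
\end{array}
\]
These intervals are nonempty because the word is $\gamma$-two-sided. Given $h$, the mean of their upper endpoints is at least $KP^>(h)-1$. The mean of their lower endpoints is at most $1-KP^<(h)$. By interpolating between the endpoints, we can make this a martingale step provided that the current value satisfies
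\[
1-KP^<(h)\ \le\ M\ \le\ KP^>(h)-1 .
\]
If $h$ ends in a letter greater than $z$, this follows from $1\le M\le KP^>(h)-1$. The case of a smaller letter is symmetric. If $h$ is empty or ends in $z$, then $P^>(h),P^<(h)\ge\gamma$ and $|M|\le1$, so it holds again.
\end{proof}

Let $M^{i,z}$ be the final value of this martingale in stage $i$, or $0$ if $i>S$. Define the test
\[
w_v=M^{i,z}-\tfrac12+(K+1)\,u_i\qquad\text{for }v\in J_{i,z}.
\]
Put $w_v\equiv1$ for $v<\frac14$ and $w_v\equiv-1$ for $v\ge\frac34$.

Let $\cH_t$ consist of the forecaster's random seed and everything revealed before $y^t$. For a round in stage $i'$, this includes $\cF_{i'}$, the letters up to the current one, and the earlier outcomes. Both $p^t$ and the event $\{t\le T'\}$ are $\cH_t$-measurable.

\begin{lemma}[Charge per round]\label{lem:charge}
On the event $\{t\le T'\}$, we have $\E[w_{p^t}(x^t)(y^t-p^t)\mid\cH_t]\ge\Delta/4$.
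\end{lemma}

\begin{proof}
Suppose that round $t$ is in stage $i'$ and has letter $z'$. Write $q=q_{i',z'}$ and $v=p^t$. If $v\notin[\frac14,\frac34)$, the charge is $|q-v|\ge\Delta/2$. So let $v\in J_{i,z}$, and put $W=\E[w_v(x^t)\mid\cH_t]$.

The randomness within stages and the forecaster's seed are independent of the tour. Hence the law of the tour given $\cH_t$, with or without $y^t$, is its law given $\cF_{i'}$. Proposition~\ref{prop:tour} and Lemma~\ref{lem:stage} now give three cases:
\begin{itemize}
\item if $i>i'$, then $W=-\frac12$;
\item if $i<i'$, then $W\ge-K-\frac12+(K+1)=\frac12$;
\item if $i=i'$, then $W=M-\frac12$, where $M$ is the current value of the martingale for $z$.
\end{itemize}

Suppose first that $(i,z)\ne(i',z')$. Then $|W|\ge\frac12$, the sign of $W$ is the sign of $q-v$, and $|q-v|\ge\Delta/2$. Revealing $y^t$ does not change the conditional mean of $w_v(x^t)$. The charge is therefore $W(q-v)\ge\Delta/4$.

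Suppose now that $(i,z)=(i',z')$. Then $|W|\le\frac32$ and $|q-v|\le\Delta/2$. Revealing $y^t$ adds $\zeta(y^t-q)$ to the conditional mean. The charge is
\[
W(q-v)+\zeta\,q(1-q)\ \ge\ -\tfrac34\Delta+\tfrac98\Delta\ \ge\ \tfrac14\Delta.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Write $w_v=\sum_g a_{v,g}\,g$. By Proposition~\ref{prop:tour}(c), $\sum_g\sup_v|a_{v,g}|\le(K+1)(1+k^2\Gamma)\le6k^2\Gamma/\gamma$. On every realization, therefore,
\[
\sum_{t\le T'}w_{p^t}(x^t)(y^t-p^t)=-\sum_g\sum_v a_{v,g}B_{T'}(v,g)\ \le\ \frac{6k^2\Gamma}{\gamma}\,\MC_{T'}.
\]
By Lemma~\ref{lem:charge}, the left side has expectation at least $\frac\Delta4\E[T']$. Lemma~\ref{lem:pad} and \eqref{eq:length} give
\[
\E[\MC_T]\ \ge\ \frac{\gamma\,\Delta\,\E[T']}{48\,k^2\Gamma}\ =\ \Omega\Big(\frac{N^2\cdot n\gamma\,\E|\omega|}{k^2\,\Gamma^2}\Big).
\]
Lemma~\ref{lem:long} gives the stated bound. For the last assertion, take $N=\lfloor T^{1/3}\rfloor$. \qed

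\section{An Upper Bound for Every Family}\label{sec:upper}

\begin{theorem}[Upper bound]\label{thm:upper}
For every $\delta\in(0,\frac13)$ there are $\varepsilon,C>0$ such that, for all $T\ge2$ and every family $G$ with $\ln|G|\le T^\varepsilon$,
\[
V_T(G)\ \le\ \frac{C\,T^{2/3}\ln(T|G|)}{\min\{\kappa_G(T^{1/3-\delta}),\,T^\varepsilon\}^{1/3}}.
\]
\end{theorem}

\paragraph{Proof roadmap.}
Section~\ref{sec:short} bounds the length of two-sided words. Section~\ref{sec:means} uses this to obtain small bias with few prediction values when the label means are announced. Section~\ref{sec:noise} removes the announcements and bounds the noise.

\subsection{Two-Sided Words are Short}\label{sec:short}

\begin{proposition}\label{prop:short}
For every $a>0$ there is $A>0$ with the following property. Let $n$ be a power of two and let $\rho\in(0,\frac12]$. Every $\rho$-two-sided word over $[n]$ with distinct letters has expected length at most $n^a\rho^{-A}$.
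\end{proposition}

This is a bound for sign preservation, in the range where the word is much shorter than the alphabet. Zou \cite[Theorem 4]{Zou} gives sharper asymptotics for the game in this range. We include a short direct proof. It uses an idea of \cite{DDFGKO}: split the alphabet in half, and favor a sign after many copies of it have been erased.

Call a position of a word a \emph{$+$record} if all later letters are larger, and a \emph{$-$record} if all later letters are smaller.

\begin{lemma}[Bonuses]\label{lem:bonus}
Let $0<\eta\le e^{-4}$, $\ell=\ln(1/\eta)$ and $n=2^h$. One can assign integers $\beta_j^+,\beta_j^-\ge0$ to position $j$ of a word, depending only on its first $j$ letters, so that the following holds. For every word of $s$ distinct letters from $[n]$,
\begin{align}
\sum_{j\text{ a $+$record}}2^{\beta_j^+}&\le s,\qquad\qquad \sum_{j\text{ a $-$record}}2^{\beta_j^-}\le s,\label{eq:kraft}\\
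\sum_{j\le s}(\beta_j^++\beta_j^-)&\ge\frac{\eta}{6\ell}\;s\,\big(\ln(\eta s)-7\eta\ell h\big).\label{eq:gain}
\end{align}
\end{lemma}

\begin{proof}
We use induction on $h$, with the convention $0\ln0=0$. For $h=0$ we have $s\le1$, and we assign zeros.

\emph{The rule.} For $h\ge1$, split the alphabet into a lower and an upper half. Cut the word into phases, alternately \emph{regular} and \emph{bonus}, starting with a regular phase. A regular phase ends at the first position $j$ at which each half has received at least $\eta j$ letters during that phase.

Suppose that its last letter is in the lower half, and that it contains $b\ge\eta j$ letters from the upper half. None of those $b$ positions is a $+$record. The next $b$ positions form a \emph{$+$bonus} phase. If the last letter is in the upper half, exchange the halves and the signs.

Split each phase into at most two \emph{parts}, according to the half containing the letter. Apply the rule for $h-1$ separately to each part. Then add $1$ to $\beta_j^+$ throughout the $+$bonus phases, and add $1$ to $\beta_j^-$ throughout the $-$bonus phases.

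\emph{Proof of \eqref{eq:kraft}.} A $+$record of the word is a $+$record of its part. By induction, a part $P$ contributes at most $|P|$ to the first sum, or at most $2|P|$ if it lies in a $+$bonus phase. Each $+$bonus phase follows a regular phase containing a part that is at least as long and contributes nothing. So the total is at most $s$. The second sum is symmetric.

\emph{Proof of \eqref{eq:gain}.} We may assume $\eta s>1$. Let $b^*$ be the number of positions in bonus phases. We claim that
\begin{equation}\label{eq:entropy}
\sum_P|P|\ln\frac s{|P|}\ \le\ 7\eta\ell s+\frac{6\ell}{\eta}\,b^*.
\end{equation}
By induction, the left side of \eqref{eq:gain} is at least
\[
b^*+\frac\eta{6\ell}\Big(s\ln(\eta s)-\sum_P|P|\ln\frac s{|P|}-7\eta\ell(h-1)s\Big),
\]
so \eqref{eq:entropy} implies \eqref{eq:gain}.

To prove \eqref{eq:entropy}, let $j_0$ be the end of the last completed bonus phase, or $0$ if there is none. A completed phase of either kind that ends at position $j$ has length at least $\eta j/2$. The parts of a phase of length $f$ contribute at most $f\ln(2s/f)$. Hence the phases up to $j_0$ contribute at most
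\[
\sum_{j\le j_0}\ln\frac{4s}{\eta j}\ \le\ j_0\Big(\ln(4e)+\ell+\ln\frac s{j_0}\Big).
\]

After $j_0$ there is at most one regular phase and at most one unfinished bonus phase. Let $P^*$ be the larger part of this regular phase, or the empty set if there is no such phase. By the stopping rule, the smaller part has at most $\eta s+1\le2\eta s$ letters. The last completed bonus phase has length at least $\eta j_0/2$. Therefore
\[
Z:=s-|P^*|\ \le\ 2\eta s+2b^*/\eta .
\]
The part $P^*$ contributes at most $Z$ to \eqref{eq:entropy}. Apply the inequality $y\ln(s/y)\le y\ell+\eta s$ to $y=j_0$ and to the sizes of the at most three other parts after $j_0$. Since $\ell\ge4$, the left side of \eqref{eq:entropy} is at most
\[
Z\,(1+\ln(4e)+2\ell)+4\eta s\ \le\ 3\ell Z+\eta\ell s\ \le\ 7\eta\ell s+6\ell b^*/\eta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:short}]
Choose $\eta\le e^{-4}$ with $7\eta\ell\le a\ln2$. Let $\bar s>0$ be the expected length. Given its prefix, each position is a $+$record with probability at least $\rho$. So \eqref{eq:kraft} gives $\E\sum_j2^{\beta_j^+}\le\bar s/\rho$.

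The operation $\bar s^{-1}\E\sum_j$ is an average, so Jensen's inequality gives $\E\sum_j\beta_j^+\le\bar s\log_2(1/\rho)$. The same holds for $\beta^-$. Taking expectations in \eqref{eq:gain} and using the convexity of $s\ln(\eta s)$,
\[
\ln(\eta\bar s)\ \le\ 7\eta\ell h+\frac{12\ell}\eta\log_2\frac1\rho .
\]
Since $\rho\le\frac12$, the claim holds with $A=\log_2(1/\eta)+12\ell/(\eta\ln2)$.
\end{proof}

\subsection{Forecasting with Announced Means}\label{sec:means}

Let $n$ be a power of two and let $1/\rho$ be a positive integer. The \emph{coarse grid} $\mathcal C$ consists of the multiples of $1/n$ in $[0,1]$. The \emph{fine grid} $\mathcal D$ consists of the multiples of $\rho/n$ in $[0,1]$. For $z\in[n]$, let $J_z$ be the open interval $(\frac{z-1}n,\frac zn)$.

A \emph{rule} reads a sequence $(x^t,q^t)_{t\le T}$ with $q^t\in\mathcal D$. After reading $(x^t,q^t)$, it outputs a distribution $\pi^t$ on $\mathcal C\cup\{q^t\}$. Its two costs are
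\[
\Bias=\max_{g\in G}\sum_{v\in\mathcal C}\Big|\sum_t\pi^t(v)\,g(x^t)(q^t-v)\Big|,\qquad
\Open=\sum_{z\in[n]}\ \max_{t:\,q^t\in J_z}\pi^t(q^t),
\]
where an empty maximum is $0$. Values outside $\mathcal C$ carry no bias, because they are used only when they equal $q^t$.

For a distribution $\mu$ on $G$, let $d_\mu(x,x')=\Prb_{g\sim\mu}(g(x)\ne g(x'))$.

\begin{proposition}[Small bias with few new values]\label{prop:rule}
Let $\rho\le\frac15$, and let $a,A$ be as in Proposition~\ref{prop:short}. Suppose that for every $\mu$ there are at most $N$ contexts such that every context is within $d_\mu$-distance $\rho$ of one of them. Suppose also that
\begin{equation}\label{eq:condition}
\Big(1+\frac{\ln|G|}{2\rho^2}\Big)\,N\,n^a\rho^{-A}\ \le\ \rho^2n .
\end{equation}
Then some rule has $\Bias\le6\rho T/n$ and $\Open\le6\rho^2n$ on every sequence.
\end{proposition}

\begin{proof}
For a sequence, a group $g$, and signs $\sigma\in\{\pm1\}^{\mathcal C}$, consider the payoff
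\[
\sum_t\sum_{v\in\mathcal C}\pi^t(v)\,\sigma(v)g(x^t)(q^t-v)+\frac T{\rho n^2}\,\Open .
\]
Its maximum over $(g,\sigma)$ is $\Bias+\frac T{\rho n^2}\Open$. So it suffices to find a rule whose payoff is always at most $6\rho T/n$. The rules form a compact convex set, and each of these finitely many payoffs is continuous and convex in the rule. By the minimax theorem, we may fix a joint distribution of the sequence, $g$ and $\sigma$, and bound the expected payoff of a rule chosen for that distribution.

\emph{The rule.} Let $\cF_t$ be generated by the first $t$ pairs of the sequence. Define
\[
W_t(v,x)=\E[\sigma(v)g(x)\mid\cF_t]\in[-1,1].
\]
If some $v\in\mathcal C$ has $(q^t-v)W_t(v,x^t)\le5\rho/n$, put all mass on such a $v$. Otherwise call the round \emph{forced}, and put all mass on $q^t$. The first term of the payoff has expectation at most $5\rho T/n$. The quantity $\Open$ now counts the intervals $J_z$ that contain the mean of a forced round. It remains to prove $\E[\Open]\le\rho^2n$.

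On a forced round $q^t\notin\mathcal C$, and for every $v\in\mathcal C$,
\begin{equation}\label{eq:forced}
W_t(v,x^t)\text{ has the sign of }q^t-v,\qquad\text{and}\qquad |W_t(v,x^t)|>5\rho\ \text{ if }|q^t-v|\le1/n .
\end{equation}

\emph{Epochs and centers.} Let $\mu_t$ be the law of $g$ given $\cF_t$. The first epoch starts at $t_1=1$. The next epoch after the one starting at $t_e$ starts at the first time $t_{e+1}$ at which $\mu_t$ is more than $\rho$ from $\mu_{t_e}$ in total variation.

For stopping times $\tau\le\tau'\le T$, the expected decrease in entropy from $\mu_\tau$ to $\mu_{\tau'}$ equals $\E\,\mathrm{KL}(\mu_{\tau'}\|\mu_\tau)$. Apply this to the times $\min(t_e,T)$. The total decrease is at most $\ln|G|$. By Pinsker's inequality, each new epoch contributes at least $2\rho^2$ to the sum of divergences. The expected number of epochs is therefore at most $1+\ln|G|/(2\rho^2)$.

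At the start of an epoch, choose at most $N$ \emph{centers} that cover $X$ within $d_{\mu_{t_e}}$-distance $\rho$. Assign each round $t$ of the epoch to the first center $c$ that covers $x^t$. Then
\begin{equation}\label{eq:center}
|W_t(v,x^t)-W_t(v,c)|\le d_{\mu_t}(x^t,c)\le2\rho\qquad\text{for all }v\in\mathcal C.
\end{equation}

\emph{Each center opens few intervals.} Fix an epoch, condition on the history at its start, and fix one of its centers $c$. For the forced rounds of this epoch assigned to $c$, list the indices $z$ with $q^t\in J_z$, keeping only first occurrences. We claim that this word is $\rho$-two-sided.

Suppose that the letter $z$ is listed at time $t$, and put $v=(z-1)/n$. The process $Y_s=W_s(v,c)$, for $s\ge t$, is a martingale bounded by $1$. By \eqref{eq:forced} and \eqref{eq:center}, $Y_t>3\rho$. If a smaller letter is listed at a later time $s$, then $q^s<v$, and the same two relations give $Y_s<2\rho$. Stop at the first such time, or at $T$ if there is none. Optional stopping gives
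\[
3\rho\ <\ Y_t\ \le\ 2\rho+\Prb(\text{all later letters are}>z\mid\cF_t).
\]
The argument with $v=z/n$ gives the same bound for the event that all later letters are less than $z$. The claim follows by the tower property.

By Proposition~\ref{prop:short}, the word has expected length at most $n^a\rho^{-A}$. Summing over centers and epochs bounds $\E[\Open]$ by the left side of \eqref{eq:condition}.
\end{proof}

\subsection{Controlling the Noise}\label{sec:noise}

\begin{lemma}\label{lem:noise}
Let $T\ge2$, $n/\rho\le T$ and $L=5\ln(T|G|)$. If some rule has $\Bias\le6\rho T/n$ and $\Open\le6\rho^2n$ on every sequence, then
\[
V_T(G)=O\big(\rho T/n+\sqrt{nTL}+nL/\rho\big).
\]
\end{lemma}

\begin{proof}
Restrict predictions to $\mathcal D$, which makes the game finite. By the minimax theorem, it suffices to respond to a known randomized adversary. Let $\bar q^t$ be the conditional mean of $y^t$ given the past and $x^t$, and let $q^t$ be a nearest point of $\mathcal D$. Feed $(x^t,q^t)$ to the rule and draw $p^t\sim\pi^t$. Define
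\[
Z(v,g)=\sum_tg(x^t)\Big(\one[p^t=v](y^t-v)-\pi^t(v)(\bar q^t-v)\Big),\qquad m_v=\sum_t\pi^t(v).
\]
The triangle inequality gives $\Err_T(g)\le\Bias+\rho T/n+\sum_v|Z(v,g)|$.

The summands of $Z(v,g)$ are martingale differences of magnitude at most $2$ and conditional variance at most $\pi^t(v)$. For $0<\lambda\le\frac12$, the bound $e^u\le1+u+u^2$ on $[-1,1]$ gives $\E\exp(\pm\lambda Z(v,g)-\lambda^2m_v)\le1$. Hence
\[
|Z(v,g)|\le\lambda m_v+L/\lambda
\]
except with probability $2e^{-L}$. Take a union bound over $v$, $g$ and $\lambda\in\{2^{-j}:1\le j\le\lceil\log_2T\rceil\}$, and then choose the best $\lambda$. With probability at least $1-1/T$,
\[
|Z(v,g)|\le3\sqrt{m_vL}+4L\qquad\text{for all }v,g.
\]
The exceptional event contributes at most $1$ to the expected error.

It remains to bound $\sum_v\sqrt{m_v}$. Call $J_z$ \emph{heavy} if its term in $\Open$ exceeds $\rho$. There are at most $6\rho n$ heavy intervals, each containing fewer than $1/\rho$ fine points. Together with $\mathcal C$, they give at most $8n$ values, of total mass at most $T$. The other values number at most $n/\rho$. They receive mass at most $\rho$ per round in total, because $q^t$ is the only value outside $\mathcal C$ that can be used on round $t$. By Cauchy--Schwarz,
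\[
\sum_v\sqrt{m_v}\ \le\ \sqrt{8nT}+\sqrt{(n/\rho)\cdot\rho T}\ \le\ 4\sqrt{nT}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Take $a=\delta$, the corresponding $A$ from Proposition~\ref{prop:short}, and $\varepsilon=\delta/(2A+12)$. We may assume that $T$ is large in terms of $\delta$. Put
\[
N=T^{1/3-\delta},\qquad k=\min\{\kappa_G(N),T^\varepsilon\}.
\]
In both cases below, $n$ is the largest power of two that is at most $(\rho^2T)^{1/3}$.

\paragraph{Case 1: $k\le15\ln T$.}
Take $\rho=1$. The rule that always predicts $q^t$ has $\Bias=\Open=0$. Lemma~\ref{lem:noise} gives $V_T(G)=O(T^{2/3}\sqrt L+T^{1/3}L)$, which is $O(T^{2/3}L/k^{1/3})$.

\paragraph{Case 2: $k>15\ln T$.}
Take $\rho=1/\lfloor k/(3\ln T)\rfloor$. Then $\rho\le\frac15$ and
\[
T^{-\varepsilon}\le\frac{3\ln T}k\le\rho\le\frac{6\ln T}k .
\]
We verify the covering assumption by Dudley's sampling argument \cite{Dudley}. Suppose that $\lceil N\rceil$ contexts have pairwise $d_\mu$-distance greater than $\rho$. Draw $\lceil2\ln T/\rho\rceil<k$ groups independently from $\mu$. Each pair remains in a common cell with probability at most $T^{-2}$. So some draw separates all pairs, contradicting $\kappa_G(N)\ge k$. A maximal set with pairwise distances greater than $\rho$ therefore has at most $N$ points, and it is the required cover.

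Next, $n^a\le T^{\delta/3}$ and $n\ge\frac12\rho^{2/3}T^{1/3}$. The ratio of the left side of \eqref{eq:condition} to its right side is thus at most
\[
4\,T^{(A+6)\varepsilon-2\delta/3}=4\,T^{-\delta/6}\le1.
\]
Proposition~\ref{prop:rule} and Lemma~\ref{lem:noise} give
\[
V_T(G)=O\big(\rho^{1/3}T^{2/3}\sqrt L+(T/\rho)^{1/3}L\big)=O\big(T^{2/3}L/k^{1/3}\big),
\]
where the last step uses $1/k\le\rho\le6\ln T/k$ and $k^2\le T$. \qed

\section{The Characterization and Its Consequences}\label{sec:cons}

In this section the family $G_T$ may depend on the horizon.

\begin{corollary}[The families with exponent $2/3$]\label{cor:char}
Suppose that $\ln|G_T|\le T^{o(1)}$. Then $V_T(G_T)\le T^{2/3+o(1)}$. Moreover, $V_T(G_T)\ge T^{2/3-o(1)}$ if and only if $G_T$ contains $T^{o(1)}$ groups with at least $T^{1/3-o(1)}$ cells.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:upper} gives the upper bound, and Theorem~\ref{thm:lower} gives the ``if'' direction. Conversely, suppose that $V_T(G_T)\ge T^{2/3-o(1)}$. Theorem~\ref{thm:upper} forces $\kappa_{G_T}(T^{1/3-\delta})=T^{o(1)}$ for every fixed $\delta$. Let $\delta$ tend to zero sufficiently slowly with $T$.
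\end{proof}

For small families we can also locate the point at which the exponent leaves $\theta$. We use the cell-by-cell reduction of \cite[Appendix A]{CLNR}, in the following form for adaptive adversaries.

\begin{lemma}\label{lem:venn}
If $G$ has $N$ cells, then $V_T(G)\le4N\,V^{\mathrm{marg}}_{\lceil T/N\rceil}$.
\end{lemma}

\begin{proof}
Divide the rounds of each cell into consecutive runs of length $\lceil T/N\rceil$, the last possibly unfinished. There are at most $2N$ runs. Use a fresh marginal forecaster on each run. Each copy faces an adaptive adversary that may stop early, so Lemma~\ref{lem:pad} bounds its expected error by twice its guarantee. Every group is constant on each run, so $\MC_T$ is at most the sum of these errors.
\end{proof}

\begin{corollary}[Three regimes for small families]\label{cor:three}
Suppose that $|G_T|=T^{o(1)}$ and that $G_T$ has $N_T$ cells, where $\min\{N_T,T^{1/3}\}=T^{c+o(1)}$.
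\begin{enumerate}
\item If $c=0$, then $V_T(G_T)=T^{\theta+o(1)}$.
\item If $0<c<\frac13$, then for some $\varepsilon_c>0$ depending only on $c$,
\[
T^{\theta+(2-3\theta)c-o(1)}\ \le\ V_T(G_T)\ \le\ T^{\min\{\theta+(1-\theta)c,\ 2/3-\varepsilon_c\}+o(1)}.
\]
Both exponents lie strictly between $\theta$ and $2/3$.
\item If $c=\frac13$, then $V_T(G_T)=T^{2/3+o(1)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
The constant group gives $V_T(G_T)\ge V_T^{\mathrm{marg}}$. For $c>0$, apply Theorem~\ref{thm:lower} with $N=\min\{N_T,\lfloor T^{1/3}\rfloor\}$, using $\kappa_{G_T}(N)\le|G_T|$. Lemma~\ref{lem:venn} gives the upper exponent $\theta+(1-\theta)c$ when $c<\frac13$. In that case, $\delta=(\frac13-c)/2$ satisfies $\kappa_{G_T}(T^{1/3-\delta})=\infty$ for large $T$, so Theorem~\ref{thm:upper} gives the upper exponent $\frac23-\varepsilon_c$. The upper bound for $c=\frac13$ is in Corollary~\ref{cor:char}.
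\end{proof}

\begin{corollary}[The number of groups]\label{cor:number}
Let $V_T(k)$ be the largest minimax error among families with at most $k$ nonconstant groups. Let $k=k(T)\le T^{o(1)}$. Then
\begin{align*}
V_T(k)=T^{\theta+o(1)}&\iff k=o(\log T),\\
V_T(k)=T^{2/3+o(1)}&\iff k\ge(\tfrac13-o(1))\log_2T.
\end{align*}
\end{corollary}

\begin{proof}
Every such family is obtained from $\gall$ and the $k$ coordinate functions on $\{0,1\}^k$ by restricting the contexts. So that family is the hardest, and it has $2^k$ cells. Apply Corollary~\ref{cor:three} along the subsequences on which $\min\{k/\log_2T,\frac13\}$ converges.
\end{proof}

For this same family of coordinate functions, \cite[Appendix B]{CLNR} proved a barrier for a class of black-box reductions to marginal calibration. Corollary~\ref{cor:number} applies to all forecasters.

\begin{corollary}[Families of dimension $d$]\label{cor:dim}
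There is a universal constant $c_0>0$ with the following property. Fix $d\ge1$. Suppose that $\ln|G_T|\le T^{o(1)}$, and that $\kappa_{G_T}(N)=\Theta(N^{1/d})$ uniformly for $2\le N\le T^{1/3}$. Then
\[
T^{\frac23-\frac2{3d}-o(1)}\ \le\ V_T(G_T)\ \le\ T^{\frac23-\frac{c_0}d+o(1)}.
\]
This applies to every family of halfspaces on $[T]^d$ that contains the coordinate thresholds.
\end{corollary}

\begin{proof}
The lower bound follows from Theorem~\ref{thm:lower}. For the upper bound, use Theorem~\ref{thm:upper} with $\delta=\frac16$, and take $c_0=\frac13\min\{\varepsilon,\frac16\}$. Halfspaces induce $T^{O(d^2)}$ subsets of $[T]^d$. Any $k$ of them have at most $(k+1)^d$ cells, while $d(\lceil N^{1/d}\rceil-1)$ coordinate thresholds give at least $N$ cells.
\end{proof}

\section{Discussion}

Hardness in online multicalibration does not require a carefully designed family. Any $T^{o(1)}$ groups that intersect in $T^{1/3}$ different ways force the worst-case exponent. Among families of polynomial size, this is the only way the worst-case exponent arises.

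Several questions remain open. We do not know the exact exponent in the middle regime of Corollary~\ref{cor:three}, or whether it depends on the family only through its number of cells. The constant in the rate $T^{2/3-\Theta(1/d)}$ is also undetermined. Our tour uses the fact that Hamming distance is linear in binary groups, so a characterization for weighted groups needs a different construction. Finally, it would be valuable to attain Theorem~\ref{thm:upper} with an efficient forecaster, as \cite{Noarov} does for the optimal marginal rate.

\end{document}
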